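\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sech}{sech}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\HH}{\mathbb{H}}

\title{Sharp Bounds on Tail Probabilities for Negative Binomial Distributions and Their Convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harremo\"es proved that, on the scale of the signed log-likelihood, a Gamma distribution function intersects every step of the corresponding negative binomial distribution function. We determine where the intersection takes place. At the step $m\geq1$ an explicit formula gives its position with an error of less than $1/(12m)$ times the height of the step. This holds for all shape and scale parameters, and the constant $1/12$ is optimal for every shape. We also find the best continuity correction that is independent of the scale, and show that it always exceeds one half. The intersection inequality, with the half-step correction, is then extended to sums of independent negative binomial variables with different scales. Inequalities for binomial distributions, Poisson distributions and sums of Gamma variables follow.
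\end{abstract}

\section{Introduction}

Let $X$ be a random variable whose moment generating function is finite near the origin. The large deviation exponent of $X$ at $x$ and the \emph{signed log-likelihood} of $x$ are
\[
D(x)=\sup_{s}\bigl(sx-\ln \mathrm{E}\,e^{sX}\bigr),\qquad
G_X(x)=\sign(x-\mathrm{E}X)\,[2D(x)]^{1/2}.
\]
The exponent gives the order of magnitude of a tail probability, and the asymptotic prefactor was found by Bahadur and Rao \cite{BR}. For some distributions $G_X$ gives inequalities that need no asymptotics. For binomial, Poisson and Gamma distributions such inequalities are due to Alfers and Dinges \cite{AD}, Harremo\"es and Tusn\'ady \cite{HT}, and Zubkov and Serov \cite{ZS}.

Let $\Gamma(k,\theta)$ be the Gamma distribution with shape $k$ and scale $\theta$. Let $neg(k,\theta)$ be the negative binomial distribution with generating function $(1+\theta-\theta z)^{-k}$. If $X\sim\Gamma(k,\theta)$, then the distribution function of $G_X(X)$ does not depend on $\theta$, and we call it $F_k$. The main theorem of Harremo\"es \cite[Thm.~7]{H} says that $M\sim neg(k,\theta)$ satisfies
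\begin{equation}\label{eq:old}
\Pr(M<m)\leq F_k(G_M(m))\leq\Pr(M\leq m).
\end{equation}
Equivalently, the number $\alpha$ defined by
\begin{equation}\label{eq:alpha}
F_k(G_M(m))=\Pr(M<m)+\alpha\Pr(M=m)
\end{equation}
lies in $[0,1]$. For $k=1$ the right inequality in \eqref{eq:old} was sharpened by half a step \cite[Thm.~6]{H}, and the same improvement was conjectured there for Poisson distributions.

We strengthen \eqref{eq:old} in three ways. Our main result, Theorem~\ref{thm:main}, confines $\alpha$ to an explicit interval of length $1/(6m)$. It thereby gives both tails with relative error less than $1/(12m)$ for all $k$ and $\theta$. Theorem~\ref{thm:half} gives the optimal shift of the argument for each $k$ and $m$, and in particular the half step for all $k$. Theorem~\ref{thm:sum} removes the assumption of a common scale.

The change of variable behind \eqref{eq:old} is the one used by Temme \cite{T} in his uniform expansion of the incomplete beta function. The midpoint of our interval is a first correction term of the type found in that expansion and in saddle-point approximations \cite{LR,WBB}, so as an approximation it is not new. Remainder estimates for such expansions are given in \cite{T,NO}. What is new, to our knowledge, is an optimal numerical constant valid for all parameters. The Poisson limit of $\alpha$ at the mean is the subject of a classical equation of Ramanujan; see \cite{JS}. For sums of geometric variables with different scales, bounds of exponential type were given by Janson \cite{J}. As in \cite{H,ZS}, we differentiate with respect to the parameter and count sign changes. The information needed for the count will come from conformal mapping.

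We write $\Phi$ for the standard Gaussian distribution function and $\HH$ for the open upper half-plane. Complex logarithms and roots are principal. The digamma function $\psi$ satisfies \cite[\S5.11(ii)]{DLMF}
\begin{equation}\label{eq:psi}
\frac1{12w^2}-\frac1{120w^4}<\ln w-\frac1{2w}-\psi(w)<\frac1{12w^2},\qquad w>0.
\end{equation}

Section~\ref{sec:sll} studies the signed log-likelihood as a function of a complex parameter. Section~\ref{sec:nb} contains the inequalities for negative binomial distributions, and Section~\ref{sec:sums} those for sums. Section~\ref{sec:bin} translates the results to binomial and Poisson distributions. We end with a summary and a discussion.

\section{The signed log-likelihood in the complex plane}\label{sec:sll}

Let $x>0$, let $k_1,\dots,k_\ell>0$ have sum $k$, and let $\theta_1>\dots>\theta_\ell>0$. Put $z_j=1+1/\theta_j$ and
\begin{equation}\label{eq:f}
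f(z)=-\sum_{j=1}^{\ell}k_j\ln(1+\theta_j-\theta_jz)-x\ln z,\qquad Q(u)=u-1-\ln u .
\end{equation}
Let $-D$ be the minimum of $f$ on $(0,z_1)$ and let $\hat z$ be the point where it is attained. The first lemma describes two maps of Schwarz--Christoffel type.

\begin{lemma}\label{lem:slit}
The function $f$ maps $\HH$ conformally onto a domain $\Omega$. This domain is the strip $-\pi x<\im w<\pi k$ with $\ell$ slits removed: the slit $[-D,\infty)$, and horizontal slits extending to the right at the heights $\pi(k_1+\dots+k_j)$, $1\leq j<\ell$. The negative axis corresponds to the bottom line. The intervals $(0,\hat z)$ and $(\hat z,z_1)$ correspond to the lower and the upper side of $[-D,\infty)$.

The function $Q$ maps $\HH$ conformally onto $\{\im w>-\pi\}\setminus[0,\infty)$. The intervals $(-\infty,0)$, $(0,1)$ and $(1,\infty)$ correspond to the bottom line, the lower side of the slit and its upper side.
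\end{lemma}

\begin{proof}
The function $zf'(z)=\sum_jk_jz/(z_j-z)-x$ has positive imaginary part on $\HH$. Thus the derivative of $f\circ\exp$ has positive imaginary part on a convex strip, and integration along segments shows that $f$ is injective.

On the real axis $\im f$ equals $-\pi x$ to the left of $0$, equals $0$ on $(0,z_1)$, and jumps by $\pi k_j$ at $z_j$. The real part tends to $+\infty$ at $0,z_1,\dots,z_\ell$ and to $-\infty$ at infinity. It has one turning point in each bounded interval between these points, because $zf'(z)$ increases between its poles. It has none in the two unbounded intervals, where $zf'(z)<0$. So the boundary of $f(\HH)$ consists of the stated lines and slits, and $f(\HH)$ is the component of their complement that lies in the strip. The sign of $f'$ identifies the two sides of $[-D,\infty)$. The same argument applies to $Q$, since $uQ'(u)=u-1$.
\end{proof}

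Now consider one distribution $neg(k,\theta)$ and a point $x>0$. Put
\[
r=\frac xk,\qquad \sigma=[r(1+r)]^{1/2},\qquad \hat p=\frac1{1+r},\qquad \hat q=1-\hat p,\qquad p=\frac1{1+\theta},\qquad q=1-p .
\]
We keep $k$ and $x$ fixed and use $t=\ln(\hat q/q)$ as the parameter. As $\theta$ decreases from $\infty$ to $0$, $t$ increases from $t_0=\ln\hat q$ to $\infty$. Primes denote derivatives with respect to $t$. With $\xi=e^{-t}$ and $y=1-\xi$ we have
\[
p'=q,\qquad y'=\xi,\qquad p=\hat p(1+ry)=y+\hat p\xi .
\]
The exponent $D(x)$ of $neg(k,\theta)$ equals $k\Delta(t)$, where
\[
\Delta(t)=rt-\ln(1+ry),\qquad \Delta'(t)=\frac{\sigma^2y}{1+ry}.
\]
For $t>t_0$ define $u=u(t)>0$ by $Q(u)=\Delta(t)$ and $\sign(u-1)=\sign t$. The exponent of $\Gamma(k,1)$ at $ku$ is $kQ(u)$. Hence for $M\sim neg(k,\theta)$ and $Y\sim\Gamma(k,1)$,
\begin{equation}\label{eq:Fu}
F_k(G_M(x))=\Pr(Y\leq ku).
\end{equation}

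\begin{lemma}\label{lem:u}
The function $u$ extends holomorphically to the strip $|\im t|<2\pi$. On the real axis it is real, with $u(t_0)=0$ and $\sign(u-1)=\sign t$. For $0<\im t<2\pi$ we have $\im u>0$ and $Q(u)=\Delta(t)$.
\end{lemma}

\begin{proof}
If $0<\im t<2\pi$, then $1+ry\notin(-\infty,1+r]$, so $\Delta$ is holomorphic there. Let $f$ be the function \eqref{eq:f} for $\ell=k_1=1$ and with both $x$ and $\theta_1$ replaced by $r$. For $0<\im t<\pi$ we have $\Delta(t)=\overline{f(e^{-\bar t})}$. By Lemma~\ref{lem:slit}, $\Delta$ maps this strip conformally onto $\{-\pi<\im w<\pi r\}\setminus[0,\infty)$. The intervals $(-\infty,t_0)$, $(t_0,0)$ and $(0,\infty)$ go to the bottom line, the lower side of the slit and its upper side. For $\pi\leq\im t<2\pi$ we have $\im(1+ry)\leq0$, and so $\im\Delta>0$.

Therefore $Q^{-1}\circ\Delta$ maps the whole strip $0<\im t<2\pi$ into $\HH$. By the boundary correspondence it extends continuously to the real axis and sends the three intervals to $(-\infty,0)$, $(0,1)$ and $(1,\infty)$. It agrees with $u$ for $t>t_0$. Schwarz reflection completes the proof.
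\end{proof}

Define
\[
Z=\frac{u-1}{\sigma},\qquad H=\frac yZ,\qquad a=\frac1y-\frac1Z=\frac{1-H}{y}.
\]
In the strip $|\im t|<2\pi$ both $y$ and $Z$ vanish only at $0$. Both have derivative $1$ there, because $\Delta(t)\sim\sigma^2t^2/2$. So $H$ and $a$ are holomorphic, $H$ has no zeros, and $H(0)=1$. Moreover $H(t_0)=\hat q^{-1/2}$, and $H(t)\sim\sigma/(rt)$ as $t\to\infty$. Differentiating $Q(u)=\Delta$ gives
\begin{equation}\label{eq:ode}
(1+ry)ZZ'=y(1+\sigma Z),\qquad\text{that is,}\qquad \frac{u'}u=\frac{\hat q^{1/2}H}{p}.
\end{equation}

\begin{lemma}\label{lem:H}
On the real axis $H$ is strictly decreasing and $\ln H$ is strictly convex.
\end{lemma}

\begin{proof}
For $0<\im t\leq\pi$ the harmonic function $-\im\ln H=\arg Z-\arg y$ is bounded, since both arguments lie in $[0,\pi]$. It vanishes on the real axis. On the line $\im t=\pi$ we have $y>0$, so its value at $s+i\pi$ is $\eta(s)=\arg Z(s+i\pi)\in(0,\pi)$. Differentiating the Poisson formula for the strip in the normal direction gives
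\[
-(\ln H)'(t)=\frac1{4\pi}\int_{-\infty}^\infty\frac{\eta(t+s)}{\cosh^2(s/2)}\,\dd s>0,\qquad t\in\mathbb R .
\]
It remains to show that $\eta$ is strictly decreasing. On the line $\im t=\pi$ we have $\Delta'>0$ and
\[
\eta'=\im\frac{u'}{u-1}=\Delta'\,\im\frac1{u+u^{-1}-2}.
\]
On that line also $|u|\sin(\arg u)-\arg u=\im\Delta=\pi r>0$, which forces $|u|>1$. Hence $u+u^{-1}\in\HH$ and $\eta'<0$.
\end{proof}

The next lemma uses the full width of the strip.

\begin{lemma}\label{lem:a}
We have $1/3<a(0)<1/2$ and $a'(0)=1/12$, and $\beta=12a''(0)$ satisfies $0<\beta\leq\hat p/45$. For real $t$ and $v=\tanh(t/4)$:
\begin{enumerate}
\item[(i)] $\frac34(1-v^2)\leq12a'\leq\frac34(2-v^2)$;
\item[(ii)] $12a'\leq1+4\beta v$;
\item[(iii)] $|12a''|<0.3$;
\item[(iv)] $12a''\leq\beta$ for $0\leq t\leq\ln2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Substituting $1/Z=1/y-a$ in \eqref{eq:ode} gives
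\[
y(1+ry)(1-y)\frac{\dd a}{\dd y}=(\sigma+1-r-3a)+(3a^2-2\sigma a+r)y+a^2(\sigma-a)y^2 .
\]
Writing $a=A_0+A_1y+A_2y^2+\cdots$ and comparing coefficients, we get
\begin{gather*}
3A_0=\sigma+1-r,\qquad 4A_1=3A_0^2-2\sigma A_0+r,\\
5A_2=(6A_0-2\sigma-r+1)A_1+A_0^2(\sigma-A_0).
\end{gather*}
Let $\varepsilon=(\sqrt{1+r}-\sqrt r)^2\in(0,1)$. Then $r=(1-\varepsilon)^2/(4\varepsilon)$, $\sigma=(1-\varepsilon^2)/(4\varepsilon)$ and $\hat p=4\varepsilon/(1+\varepsilon)^2$, and the equations give
\[
A_0=\frac{3-\varepsilon}6,\qquad A_1=\frac1{12},\qquad A_2=\frac1{24}+\frac{\varepsilon(3-\varepsilon^2)}{2160}.
\]
Thus $\beta=12(2A_2-A_1)=\varepsilon(3-\varepsilon^2)/90$. The ratio $\beta/\hat p=(3-\varepsilon^2)(1+\varepsilon)^2/360$ increases on $[0,1]$ to $1/45$. This proves the claims at $t=0$.

The map $t\mapsto v$ takes the strip $0<\im t<2\pi$ conformally onto $\HH$ and takes $\mathbb R$ onto $(-1,1)$. As a function of $v$, $-1/Z$ maps $\HH$ into $\HH$ by Lemma~\ref{lem:u}. It continues across $(-1,1)$ with real values, apart from a simple pole at $0$ with residue $-1/4$. Its Nevanlinna measure \cite[Ch.~II]{Don} therefore has an atom $1/4$ at $0$ and no other mass in $(-1,1)$. Removing the atom and inverting the variable of integration gives
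\[
b(v):=\frac1{4v}-\frac1Z=b(0)+\int_{[-1,1]}\frac{v}{1-vV}\,\nu(\dd V)
\]
with a finite positive measure $\nu$. Since $Z$ has the sign of $v$ on $(-1,1)$,
\[
\int\frac{2\,\nu(\dd V)}{1-V^2}=b(1-)-b(-1+)\leq\frac12 .
\]
Hence $\mu(\dd V)=4\nu(\dd V)/(1-V^2)$ is a measure on $(-1,1)$ of mass at most $1$. From $1/y=\frac12+\frac v4+\frac1{4v}$ we get $a=\frac12+\frac v4+b$. As $v'=(1-v^2)/4$, it follows that
\begin{equation}\label{eq:rep}
12a'=\frac34\Bigl(1-v^2+\int T\,\mu(\dd V)\Bigr),\qquad T=\frac{(1-v^2)(1-V^2)}{(1-vV)^2}.
\end{equation}
Put $S(t)=\sech^2(t/4)=1-v^2$. For $V=\tanh(s/4)$ we have $T=S(t-s)\in(0,1]$, which proves (i). Next,
\[
S'=-\tfrac12v(1-v^2),\qquad S''=-\tfrac18(1-v^2)(1-3v^2),
\]
so $|S'|\leq3^{-3/2}<0.2$ and $S''\leq1/24$. The first bound gives (iii). For $0\leq t\leq\ln2$ we have $v<1/5$ and $S''(t)<-1/10$. Then $a'''<0$ by \eqref{eq:rep}, which gives (iv).

For (ii), put $c=vV$ and multiply the identity $1=(1-c)^2(1+2c)+c^2(3-2c)$ by $T$:
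\[
T=(1-v^2)(1-V^2)(1+2c)+v^2V^2T(3-2c).
\]
Since $T\leq1$ and $V^2\leq1$,
\[
V^2T(3-2c)=V^2T+2(1-V^2)\frac{V^2-c^2}{1-c}\leq V^2+2(1-V^2)(1+c)=1+(1-V^2)(1+2c).
\]
Therefore $T\leq v^2+(1-V^2)(1+2vV)$. Evaluating \eqref{eq:rep} and its derivative at $t=0$ gives
\[
\int(1-V^2)\,\mu(\dd V)=\frac13,\qquad\int V(1-V^2)\,\mu(\dd V)=\frac{8\beta}3 .
\]
So $\int T\,\dd\mu\leq v^2+\frac13+\frac{16}3\beta v$, and (ii) follows from \eqref{eq:rep}.
\end{proof}

\section{Inequalities for negative binomial distributions}\label{sec:nb}

In this section $M\sim neg(k,\theta)$ and $G=G_M$. For fixed $x$ and $m$, both $F_k(G(x))$ and $\Pr(M\leq m)$ increase from $0$ to $1$ as $t$ runs through $(t_0,\infty)$. The second is the incomplete beta function $I_p(k,m+1)$, so
\begin{equation}\label{eq:dM}
\frac{\dd}{\dd t}\Pr(M\leq m)=\frac{\Gamma(k+m+1)}{\Gamma(k)\Gamma(m+1)}\,p^{k-1}q^{m+1}.
\end{equation}
From \eqref{eq:Fu}, \eqref{eq:ode} and $e^{-k\Delta}=(p/\hat p)^k(q/\hat q)^x$ we get
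\begin{equation}\label{eq:dF}
\frac{\dd}{\dd t}F_k(G(x))=\frac{k^ke^{-k}}{\Gamma(k)}e^{-k\Delta}\frac{u'}u
=\frac{((x+k)/e)^{x+k}}{\Gamma(k)\,(x/e)^x}\,\hat q^{1/2}H\,p^{k-1}q^x .
\end{equation}

\begin{theorem}\label{thm:half}
Let $k>0$ and let $m\geq0$ be an integer. The equation
\[
\int_0^k\ln(m+d+w)\,\dd w=\ln\frac{\Gamma(m+1+k)}{\Gamma(m+1)}
\]
has a unique solution $d=d(k,m)$. It satisfies $1/2<d<1$, and $d\to1/2$ as $m\to\infty$. For every $\theta>0$,
\begin{equation}\label{eq:half}
F_k\bigl(G(m+\tfrac12)\bigr)<F_k(G(m+d))<\Pr(M\leq m)<F_k(G(m+1)).
\end{equation}
For each $k$ and $m$, the shift $d$ cannot be increased and the shift $1$ cannot be decreased.
\end{theorem}

\begin{proof}
Define the increasing function $\rho$ by
\[
\ln\rho(x)=\int_0^k\bigl(\ln(x+w)-\psi(m+1+w)\bigr)\,\dd w .
\]
The equation for $d$ is $\rho(m+d)=1$. By \eqref{eq:psi} we have $w-\frac12<e^{\psi(w)}<w$ for $w\geq1$, and $e^{\psi(w)}-w\to-\frac12$ as $w\to\infty$. This proves the claims about $d$ and the first inequality in \eqref{eq:half}.

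The ratio of \eqref{eq:dF} to \eqref{eq:dM} is
\[
R(t)=\rho(x)\,\hat q^{1/2}H(t)\,q^{x-m-1},\qquad R(t_0)=\rho(x).
\]
It is strictly convex by Lemma~\ref{lem:H}. Both derivatives integrate to $1$, so $R-1$ changes sign.

If $x=m+d$, then $R(t_0)=1$, so $R-1$ is first negative and then positive. Hence $F_k(G(x))<\Pr(M\leq m)$. If $x=m+1$, then $R$ is strictly decreasing, and we get the opposite inequality.

If $x>m+d$, then $R(t_0)>1$ and $F_k(G(x))>\Pr(M\leq m)$ for large $\theta$. If $x<m+1$, then $R(t)\to\infty$ as $t\to\infty$, and $F_k(G(x))<\Pr(M\leq m)$ for small $\theta$.
\end{proof}

Theorem~\ref{thm:half} contains \eqref{eq:old} and shows that no shifts independent of $\theta$ can do better. A correction that depends on $\theta$ is far more accurate, as our main result shows.

\begin{theorem}\label{thm:main}
Let $k,\theta>0$ and let $m\geq1$ be an integer. Let $M\sim neg(k,\theta)$ and $X\sim\Gamma(k,\theta)$, and determine $x_m$ by $G_X(x_m)=G_M(m)$. Put
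\begin{equation}\label{eq:a}
a_m=\frac{m(1+\theta)}{m-k\theta}-\frac{\theta\,[m(m+k)]^{1/2}}{x_m-k\theta}
\end{equation}
if $m\neq k\theta$, and $a_m=\frac13\bigl(1-\theta+[\theta(1+\theta)]^{1/2}\bigr)$ if $m=k\theta$. Then
\begin{equation}\label{eq:main}
\bigl|\Pr(X\leq x_m)-\Pr(M<m)-a_m\Pr(M=m)\bigr|<\frac{\Pr(M=m)}{12m}.
\end{equation}
For no value of $k$ can $1/12$ be replaced by a smaller constant.
\end{theorem}

\begin{proof}
Use the notation of Section~\ref{sec:sll} with $x=m$, and put $n=m+k$. Then $x_m=k\theta u$ and $y=(m-k\theta)/(m(1+\theta))$, so $a_m=a(t)$. Define
\[
\delta_\pm(t)=\Pr(M<m)+\Bigl(a\pm\frac1{12m}\Bigr)\Pr(M=m)-F_k(G(m)).
\]
We must show that $\delta_-<0<\delta_+$. The function $a$ is bounded on $(t_0,\infty)$, so both $\delta_+$ and $\delta_-$ tend to $0$ at the two ends of this interval.

\emph{The derivatives.} Let $g=\Gamma(n)p^{k-1}q^m/(\Gamma(k)\Gamma(m))$. Then $\Pr(M=m)=pg/m$, and \eqref{eq:dM} and \eqref{eq:dF} give
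\begin{equation}\label{eq:three}
\frac{\dd}{\dd t}\Pr(M<m)=g,\qquad\frac{\dd}{\dd t}\Pr(M=m)=-yg,\qquad\frac{\dd}{\dd t}F_k(G(m))=\kappa Hg,
\end{equation}
where
\[
\ln\kappa=\ln\frac{\Gamma(m)\,n^{n-1/2}e^{-n}}{\Gamma(n)\,m^{m-1/2}e^{-m}}=\int_m^n\Bigl(\ln w-\frac1{2w}-\psi(w)\Bigr)\dd w .
\]
Since $1/m-1/n=\hat p/m$, inequality \eqref{eq:psi} yields
\[
\Bigl(1-\frac1{10m^2}\Bigr)\frac{\hat p}{12m}<\ln\kappa<\frac{\hat p}{12m}.
\]
Put $\omega=12m(\kappa-1)/\hat p$. Then $0.9<\omega<12(e^{1/12}-1)<1.05$, and $\omega\to1$ as $m\to\infty$. Using $1-ay=H$ we obtain
\[
\delta_\pm'=\frac g{12m}W_\pm,\qquad W_\pm=12pa'-\omega\hat pH\mp y .
\]
Each $\delta'_\pm$ integrates to $0$. It is therefore enough to prove two statements:
\begin{itemize}
\item $W_+$ is strictly decreasing on $(t_0,\ln2]$ and negative on $[\ln2,\infty)$;
\item $W_-$ is strictly increasing on $(t_0,\ln2]$ and positive on $[\ln2,\infty)$.
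\end{itemize}
Indeed, $\delta_+$ then first increases and then decreases, and $\delta_-$ does the opposite. Below, (i)--(iv) refer to Lemma~\ref{lem:a}. By (i), $0<a'\leq1/8$.

\emph{The function $W_+$.} Put $\varphi=12a'-1$. Since $p-y=\hat p\xi$ and $H'=-\xi a-ya'$,
\[
W_+=p\varphi-\hat p(\omega H-\xi),\qquad W_+'=q\varphi+p\varphi'-\hat p\,[\xi-\omega(\xi a+ya')].
\]

Let $t_0<t\leq0$. Then $\varphi\leq0$ by (ii), and $p\varphi'<0.3\hat p$ by (iii) and $p\leq\hat p$. Also $y\leq0$, $a<1/2$ and $\xi\geq1$, so the square bracket is at least $0.475$. Hence $W_+'<0$.

Let $0\leq t\leq\ln2$. By (iv), $\varphi'\leq\beta$ and $\varphi\leq\beta t\leq\beta$, so $q\varphi+p\varphi'\leq\hat p/45$. Also $y\leq\xi$, $\xi\geq1/2$ and $a+a'\leq\frac12+\frac{1+\ln2}8<0.72$. So the square bracket exceeds $\frac12(1-1.05\cdot0.72)>0.12$. Again $W_+'<0$.

For $t\geq0$ we have $H\geq\xi^{1/2}$, because $\ln H$ is convex, vanishes at $0$ and has slope $-a(0)>-1/2$ there. Note also that $v=(1-\xi^{1/2})/(1+\xi^{1/2})$.

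Let $\ln2\leq t\leq\ln100$. Then $v\leq9/11$, and (ii) gives $p\varphi\leq\frac4{55}\hat p<0.08\hat p$. On the other hand $\omega H-\xi>0.9\xi^{1/2}-\xi\geq0.08$, as one sees from concavity and the values at $\xi=0.01$ and $\xi=0.5$. Hence $W_+<0$.

Let $t\geq\ln100$. Then $v^2\geq81/121>2/3$, so $\varphi<0$ by (i). Since $\omega H>9\xi$, again $W_+<0$.

\emph{The function $W_-$.} For $t_0<t\leq\ln2$, Lemma~\ref{lem:H} and (iii) give
\[
W_-'=12qa'+12pa''-\omega\hat pH'+\xi>\xi-0.3>0 .
\]
Let $t\geq\ln2$. Then $p>\hat p$ and $y>\hat py$. From $a>1/3$ we get $H<(2+\xi)/3$. By (i), $12a'\geq\frac34(1-v^2)=3\xi^{1/2}/(1+\xi^{1/2})^2\geq\frac34\xi$. Therefore
\[
W_-/\hat p>\tfrac34\xi-0.35(2+\xi)+1-\xi=0.3-0.6\xi\geq0 .
\]
This proves \eqref{eq:main}.

\emph{Optimality.} Let $\alpha$ be as in \eqref{eq:alpha} and let $\theta\to\infty$, that is, $t\to t_0$. Then $y\to-1/r$. By \eqref{eq:three} and l'H\^opital's rule $\alpha\to r(\kappa H(t_0)-1)$, while $a\to r(H(t_0)-1)$. Hence
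\[
12m(\alpha-a)\to12mr(\kappa-1)\hat q^{-1/2}=\omega\hat q^{1/2}.
\]
For fixed $k$ the right-hand side tends to $1$ as $m\to\infty$.
\end{proof}

The constant is nearly attained for moderate parameters. For $k=1$ and $m=\theta=10$ we have $\alpha\approx0.50397$ and $a_m\approx0.49603$. The difference is about $0.00794$, and the bound is $1/120\approx0.00833$. Since each tail contains the point $m$, Theorem~\ref{thm:main} has the following consequence.

\begin{corollary}\label{cor:rel}
For all $k,\theta>0$ and $m\geq1$, both approximations
\begin{align*}
\Pr(M\leq m)&\approx\Pr(X\leq x_m)+(1-a_m)\Pr(M=m),\\
\Pr(M\geq m)&\approx\Pr(X>x_m)+a_m\Pr(M=m)
\end{align*}
have relative error less than $1/(12m)$.
\end{corollary}

\section{Inequalities for sums with different scales}\label{sec:sums}

Let $M$ be a sum of independent variables with distributions $neg(k_j,\theta_j)$, $1\leq j\leq\ell$. Summands with the same scale can be merged, so we assume $\theta_1>\dots>\theta_\ell$. We put $k=\sum_jk_j$. In the notation of Lemma~\ref{lem:slit}, $G_M(x)=\sign(\hat z-1)(2D)^{1/2}$ and $f(1)=0$.

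Fix an integer $m\geq0$. We treat two cases together:
\[
x=m+\tfrac12,\quad\Lambda(z)=\ln\frac{z^{1/2}-1}{z^{1/2}+1};\qquad\qquad x=m+1,\quad\Lambda(z)=\ln(z-1).
\]
In both cases $h=\pi^{-1}\im\Lambda\circ f^{-1}$ is harmonic on $\Omega$ with values in $(0,1)$. The next lemma is the method of steepest descent in exact form.

\begin{lemma}\label{lem:tail}
In both cases
\[
\Pr(M>m)=(1-e^{-D})\,1_{\{G_M(x)<0\}}+\int_{-\infty}^{-D}h(w)e^w\,\dd w .
\]
\end{lemma}

\begin{proof}
Let $P$ be the generating function of $M$ and let $1<c<z_1$. By Cauchy's formula,
\[
\Pr(M>m)=\frac1{2\pi i}\oint_{|z|=c}\frac{P(z)\,\dd z}{z^{m+1}(z-1)}.
\]
The integrand is $O(|z|^{-2})$, so the circle may be replaced by the line $\re z=c$. On this line the integrand is $e^f\,\dd\Lambda$. Conjugate symmetry and integration by parts give
\[
\Pr(M>m)=\frac1\pi\im\int_c^{c+i\infty}e^f\,\dd\Lambda=-\frac1\pi\im\int_c^{c+i\infty}\Lambda\,\dd(e^f),
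\]
since the boundary term is real at $c$ and vanishes at infinity. The last integrand is $O(|z|^{-1-k-x}\ln|z|)$ at infinity and has only a logarithmic singularity at $1$. We may therefore move the path so that it follows the real axis from $c$ to $\hat z$ and then the curve $f^{-1}((-\infty,-D))$ to infinity. On the real segment $\im\Lambda=\pi1_{\{z<1\}}$, and this part gives the first term. The curve gives the second term.
\end{proof}

For any shape $k'$ and any $x>0$, the signed log-likelihood of $neg(k',\theta)$ at $x$ decreases continuously from $\infty$ to $-\infty$ as $\theta$ increases. So the scales in the following theorem exist and are unique.

\begin{theorem}\label{thm:sum}
Let $x$ be $m+\frac12$ or $m+1$. Let $N$ and $N_1$ be negative binomial with shapes $k$ and $k_1$, and with scales chosen so that $G_N(x)=G_{N_1}(x)=G_M(x)$. Then
\begin{equation}\label{eq:comp}
\Pr(N\leq m)\leq\Pr(M\leq m)\leq\Pr(N_1\leq m).
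\end{equation}
Consequently, for every integer $m\geq0$,
\begin{equation}\label{eq:sum}
F_k\bigl(G_M(m+\tfrac12)\bigr)<\Pr(M\leq m)<F_{k_1}(G_M(m+1)).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:slit} the three domains have the same bottom line and the same slit $[-D,\infty)$, and $\Omega_{N_1}\subseteq\Omega_M\subseteq\Omega_N$. Let $\Omega\subseteq\widetilde\Omega$ be two of them, with harmonic functions $h$ and $\tilde h$. By Lemma~\ref{lem:tail} it is enough to show that $h\leq\tilde h$ on $\Omega$.

The function $h$ has boundary value $1$ on the image of $(0,1)$ and $0$ on the image of $(1,\infty)$. Since $f(1)=0$, its values on the two sides of $[-D,\infty)$ are determined by the signed log-likelihood of $x$. Thus $h-\tilde h$ tends to $0$ at every point of this slit other than $0$. At boundary points of $\Omega$ in $\HH$ we have $h=0\leq\tilde h$.

If $x=m+1$, both functions equal $1$ on the bottom line. The maximum principle for bounded harmonic functions allows finitely many exceptional boundary points \cite[Thm.~3.6.9]{R}, so $h\leq\tilde h$.

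If $x=m+\frac12$, then $\re\Lambda=0$ on the negative axis. By Schwarz reflection, $h$ and $\tilde h$ extend across the bottom line as harmonic functions that are symmetric about it. The same maximum principle, applied on the doubled domain, gives $h\leq\tilde h$.

This proves \eqref{eq:comp}. For \eqref{eq:sum}, apply Theorem~\ref{thm:half} to $N$ with $x=m+\frac12$ and to $N_1$ with $x=m+1$.
\end{proof}

Both sides of \eqref{eq:comp} are sharp for given $k_1,\dots,k_\ell$. The left side is approached when the scales tend to a common value, and the right side when $\theta_2,\dots,\theta_\ell\to0$.

\begin{corollary}\label{cor:gamma}
Let $X$ be a sum of independent variables with distributions $\Gamma(k_j,\theta_j)$, where $\theta_1$ is the largest scale and $k=\sum_jk_j$. Then for all $x>0$,
\[
F_k(G_X(x))\leq\Pr(X\leq x)\leq F_{k_1}(G_X(x)).
\]
\end{corollary}

\begin{proof}
We may merge summands with equal scales, since $F_k$ decreases with $k$ \cite[Thm.~5]{H}. Let $M_n$ be the negative binomial sum with scales $n\theta_j$. The cumulant generating function of $M_n/n$ converges to that of $X$, locally uniformly on $(-\infty,1/\theta_1)$. So $M_n/n\to X$ in distribution, and by convexity $G_{M_n}(nx+O(1))\to G_X(x)$. Take $m=\lfloor nx\rfloor$ in \eqref{eq:sum} and let $n\to\infty$.
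\end{proof}

\section{Inequalities for binomial distributions and Poisson distributions}\label{sec:bin}

We first make the comparison between binomial and Poisson distributions in \cite[Thm.~8]{H} quantitative.

\begin{corollary}\label{cor:bin}
Let $K\sim bin(n,p)$ and let $k$ be an integer with $0<k<n$ and $k\neq np$. Let $L\sim Po(\lambda)$, where $\lambda$ is chosen so that $G_L(k)=G_K(k)$. Then
\[
\left|\frac{\Pr(K\geq k)-\Pr(L\geq k)}{\frac kn\Pr(K=k)}-\frac{[n(n-k)]^{1/2}}{\lambda-k}+\frac{n(1-p)}{np-k}\right|<\frac1{12(n-k)}.
\]
\end{corollary}

\begin{proof}
Let $m=n-k$, $\theta=(1-p)/p$, $M\sim neg(k,\theta)$ and $Y\sim\Gamma(k,1)$. The waiting time identities used in \cite{H} are
\begin{gather*}
\Pr(K\geq k)=\Pr(M\leq m),\qquad\Pr(L\geq k)=\Pr(Y\leq\lambda),\\
G_M(m)=-G_K(k),\qquad G_Y(\lambda)=-G_L(k).
\end{gather*}
Thus $x_m=\lambda\theta$. Since $\Pr(M=m)=\frac kn\Pr(K=k)$, the first fraction in the statement is $1-\alpha$. By \eqref{eq:a} the other two terms add up to $a_m-1$. Now apply Theorem~\ref{thm:main}.
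\end{proof}

The first inequality of the next corollary is the one conjectured in the discussion of \cite{H}.

\begin{corollary}\label{cor:poi}
Let $L\sim Po(\lambda)$. For every integer $m\geq0$,
\[
\Phi\bigl(G_L(m+\tfrac12)\bigr)\leq\Pr(L\leq m).
\]
For $m\geq1$,
\[
\left|\frac{\Phi(G_L(m))-\Pr(L<m)}{\Pr(L=m)}-\Bigl(\frac m{m-\lambda}-\frac{m^{1/2}}{G_L(m)}\Bigr)\right|\leq\frac1{12m},
\]
where the expression in parentheses is read as $1/3$ if $m=\lambda$.
\end{corollary}

\begin{proof}
Take $\theta=\lambda/k$ and let $k\to\infty$ in Theorems~\ref{thm:half} and~\ref{thm:main}. Then $M\to L$ in distribution and $G_M\to G_L$ pointwise, and $F_k\to\Phi$ uniformly by the central limit theorem. Also $k^{1/2}\sigma\to m^{1/2}$ and $k^{1/2}(u-1)\to G_L(m)$, which gives the limit of $a_m$.
\end{proof}

\section{Summary}

Table~\ref{tab} compares the earlier inequalities with those proved here.

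\begin{table}[h]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
Quantity & In \cite{H} & This paper & Result\\
\hline\hline
Intersection point $\alpha$ & $0\leq\alpha\leq1$ & $|\alpha-a_m|<\frac1{12m}$, optimal & Thm.~\ref{thm:main}\\
\hline
Shift in the lower bound & $0$ ($\frac12$ if $k=1$) & $d(k,m)>\frac12$, optimal & Thm.~\ref{thm:half}\\
\hline
Scales of the summands & equal & arbitrary & Thm.~\ref{thm:sum}\\
\hline
Poisson half step & conjectured & proved & Cor.~\ref{cor:poi}\\
\hline
\end{tabular}
\caption{Improvements of the intersection inequality \eqref{eq:old}.}\label{tab}
\end{table}

\section{Discussion}

The inequalities can be combined with the domination $F_k\geq\Phi$ of \cite{HT}. For instance, Theorem~\ref{thm:sum} shows that every finite sum $M$ of independent negative binomial variables satisfies $\Phi(G_M(m+\frac12))<\Pr(M\leq m)$.

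The constant in Theorem~\ref{thm:main} is forced by the upper bound on $\alpha-a_m$. We have not determined the best constant in the lower bound taken alone, nor the best constant for Poisson distributions.

Theorem~\ref{thm:sum} depends on the summands only through the inclusion of one slit domain in another. The same method may therefore apply to other exponential families, such as those with cubic variance functions mentioned in \cite{H}. It is also open whether sums with different scales admit a correction with a uniform error bound of the kind given in Theorem~\ref{thm:main}.

\end{document}
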